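# Least Informative Densities with Infinitely Many Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be a positive $C^2$ density with score $\psi=-g'/g$, where $\psi'$ is monotone near $\pm\infty$. Call $\varepsilon$ exceptional if the set where the least informative density in the $\varepsilon$-contamination neighborhood of $g$ exceeds $(1-\varepsilon)g$ has infinitely many components. It has been asserted that no $\varepsilon$ is exceptional when $\psi'$ is piecewise monotone. We show that this is false, although the exceptional values then have closure of measure zero. Among densities with $\psi'$ locally Lipschitz, we characterize the compact subsets of $(0,1)$ that occur as exceptional sets. The criterion is the one governing almost everywhere convergence of orthogonal series. If $\psi$ is piecewise monotone and $\psi'$ is only required to be Hölder of every order below one, every compact subset of $(0,1)$ occurs.

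## 1. Introduction

Huber (1964, 1981) showed how to estimate a location parameter when the error distribution is known only to lie in a convex set $\mathcal P$. One first finds the member $F_0$ of $\mathcal P$ with the smallest Fisher information

$$I(F)=\int (f'/f)^2f .$$

Under regularity conditions, the M-estimate with estimating function $-f_0'/f_0$ then minimizes the maximum asymptotic variance. The standard choice of $\mathcal P$ is the contamination neighborhood

$$\mathcal P_\varepsilon(G)=\{(1-\varepsilon)G+\varepsilon H: H\text{ a distribution on }\mathbb R\}$$

of a model $G$ with density $g$. We write $f_\varepsilon$ for its least informative density, and $\psi=-g'/g$.

For log-concave $g$, Huber found that $f_\varepsilon$ is $(1-\varepsilon)g$ with its tails replaced by exponentials. Collins and Wiens (1985) treated models that are not log-concave. The technical report [R] describes $f_\varepsilon$ as an envelope of squared hyperbolic cosines, under the hypothesis that $\psi'$ has finitely many intervals of increase and decrease:

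**(M)** The line is a finite union of intervals on each of which $\psi'$ is monotone.

The theorem of [R] asserts that, for every $\varepsilon$, the density $f_\varepsilon$ equals $(1-\varepsilon)g$ except on finitely many intervals, where it is an exponential or a $\cosh^2$ arc. Its introduction claims this for all densities with finitely many modes. The proof uses that the sublevel sets of $\psi^2-2\psi'$, intersected with a set $\{|\psi|<k\}$, are finite unions of intervals. This does not follow from (M). The present paper shows that the conclusion can fail, and studies the set of $\varepsilon$ at which it does.

Infinitely many pieces are not in themselves new. Collins and Wiens give an example whose contaminating density is supported on countably many disjoint sets. In the closely related obstacle problem, Schaeffer (1977) constructed very irregular contact sets for smooth obstacles, and Figalli, Ros-Oton and Serra (2020) proved regularity results for almost every value of a parameter in the nondegenerate case. We know of no earlier description of the possible sets of exceptional $\varepsilon$. Our result is similar in spirit to the description of sets of critical values by Bates and Norton (1996).

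A *model density* will be a positive $C^2$ density for which $\psi'$ is monotone near each of $\pm\infty$. Let $N(\varepsilon)$ be the number of components of $\{f_\varepsilon>(1-\varepsilon)g\}$, and let

$$\mathcal E(g)=\{\varepsilon\in(0,1):N(\varepsilon)=\infty\}.$$

Let $\mathcal D_j$ be the family of intervals $(i2^{-j},(i+1)2^{-j}]$, $i\in\mathbb Z$. For a bounded set $E$, define

$$\Lambda(E)=\sup_\nu\ \sum_{j\ge0}\ \sum_{J\in\mathcal D_j}\sqrt{|J|\,\nu(J)},$$

where $\nu$ ranges over the finitely supported probability measures on $E$, and $\Lambda(\emptyset)=0$.

**THEOREM:**

*(i) A compact set $E\subset(0,1)$ equals $\mathcal E(g)$ for some model density with $\psi'$ locally Lipschitz if and only if $\Lambda(E)<\infty$. In that case $g$ can be chosen to satisfy (M) as well.*

*(ii) If a model density $g$ satisfies (M), there is a finite set $S$ such that*

$$\Lambda\big(\overline{\mathcal E(g)}\cap K\big)<\infty$$

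*for every compact $K\subset(0,1)$ that does not accumulate from the right at a point of $S$. If $\psi'$ is locally Lipschitz, this holds with $S$ empty, whether or not (M) holds.*

*(iii) Every strictly decreasing sequence in $(0,1)$ with positive limit is contained in $\mathcal E(g)$ for some model density satisfying (M).*

*(iv) Every compact set $E\subset(0,1)$ equals $\mathcal E(g)$ for some model density such that $\psi$ is piecewise monotone and $\psi'$ has modulus of continuity $O(h\log^3(1/h))$.*

*The densities in (i), (iii) and (iv) can be chosen symmetric, strictly unimodal, and uniformly as close as desired to the standard normal density $\phi$.*

Part (i), with $E$ a single point, already contradicts the theorem of [R]. Part (iii) shows that $S$ cannot be omitted from (ii). By (iv), finitely many modes, even with a piecewise monotone score, allow failure on a whole interval of values of $\varepsilon$. We do not characterize how $\mathcal E(g)$ can accumulate at $0$, at $1$, or from the right at points of $S$.

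The examples differ in shape from a normal density only on two short intervals. There $\psi^2-2\psi'$ has many peaks, each flanked by dips that keep it from being covered by the same arc as its neighbors. Under a Lipschitz bound the dips take up length, and $\Lambda(E)^2$ measures how much.

**COROLLARY 1:** *Under (M), $N(\varepsilon)$ is finite on an open subset of $(0,1)$ of full measure. For $K$ as in (ii), the $\delta$-neighborhood of $\mathcal E(g)\cap K$ has measure $o(\log^{-2}(1/\delta))$. Conversely, if the $\delta$-neighborhood of a compact $E\subset(0,1)$ has measure $O(\log^{-p}(1/\delta))$ for some $p>2$, then $E=\mathcal E(g)$ for a model density satisfying (M).*

The functional $\Lambda$ comes from the theory of orthogonal series. Let $a_n>0$ and $\sum a_n^2<1$. Paszkiewicz (2010) proved that $\sum a_n\varphi_n$ converges almost everywhere for every orthonormal sequence $(\varphi_n)$ if and only if $\Lambda$ is finite on the set of partial sums of $\sum a_n^2$ [see Bednorz (2013), and Talagrand (2014), Chapter 13, for this dyadic form]. For nonincreasing $a_n$, the Rademacher–Menshov theorem and its converse by Tandori (1957) give the equivalent condition $\sum a_n^2\log^2n<\infty$. These facts are used only in the next statement.

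**COROLLARY 2:** *Let $0<\varepsilon_1<\varepsilon_2<\cdots$ have limit less than $1$. There is a model density satisfying (M) with $N(\varepsilon_n)=\infty$ for all $n$ if and only if*

$$\sum_n\sqrt{\varepsilon_{n+1}-\varepsilon_n}\ \varphi_n$$

*converges almost everywhere for every orthonormal sequence. If the differences $\varepsilon_{n+1}-\varepsilon_n$ are nonincreasing, the condition is $\sum(\varepsilon_{n+1}-\varepsilon_n)\log^2n<\infty$.*

For instance, for $p>0$, the values $\frac12-(\log n)^{-p}$, $n\ge n_0$, can all be exceptional under (M) exactly when $p>2$.

The report also asserts a finite form in the scale problem, when the scale score $\chi(x)=-xg'(x)/g(x)-1$ has a piecewise monotone derivative. We consider symmetric distributions with no atom at $0$.

**COROLLARY 3:** *For each compact $E\subset(0,1)$ with $\Lambda(E)<\infty$, there is a symmetric density, with $\chi'$ piecewise monotone on each open half-line, whose exceptional set for the scale problem is $E$.*

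## 2. Proof

**The Envelope:** We first derive the envelope description of [R] without any finiteness assumption. Put

$$v=\sqrt g,\qquad q=v''/v=(\psi^2-2\psi')/4 .$$

For $r>0$ let $\kappa=\sqrt r$; the parameter $k$ of [R] is $2\kappa$. A *solution* is a function with $w''=rw$. A *supersolution* is a continuous function with $w''\le rw$ as a distribution.

The substitution $y=e^{2\kappa x}$, $W(y)=e^{\kappa x}w(x)$ turns these into the affine and the concave functions on $(0,\infty)$. This device is standard in optimal stopping [see Dayanik and Karatzas (2003)]. The constant $\max v$ is a supersolution. Taking a least concave majorant therefore gives a least supersolution $u_r\ge v$.

Let $C_r=\{u_r=v\}$, and call the components of its complement *gaps*. As $r$ increases, $u_r$ decreases and $C_r$ increases.

The least concave majorant of a $C^2$ function is affine on each gap and tangent to the function at each contact point. Its derivative is locally Lipschitz, since its increment over an interval equals the increment between the first and last contact points there. Hence $u_r'$ is locally Lipschitz, $u_r''=ru_r$ on the gaps, $u_r'=v'$ on $C_r$, and $u_r''=qu_r$ almost everywhere on $C_r$.

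A solution tangent to $u_r$ lies above $u_r$. It is therefore positive, and equals $c_+e^{\kappa x}+c_-e^{-\kappa x}$ with $c_\pm\ge0$. Thus $|u_r'|\le\kappa u_r$. On each gap, $\log u_r$ is convex and $u_r^2$ is an exponential or a $\cosh^2$ arc.

Also, $x\in C_r$ if and only if the solution tangent to $v$ at $x$ lies above $v$. By variation of constants, this means

$$\int_x^y\sinh(\kappa(y-s))\,(r-q(s))\,v(s)\,ds\ge0\quad\text{for all }y. \tag{1}$$

So $\{(x,r):x\in C_r\}$ is closed in $\mathbb R\times(0,\infty)$. Moreover,

$$q\le r\text{ on }C_r,\qquad q>r\text{ somewhere in each bounded gap}. \tag{2}$$

The first statement follows from (1). For the second, note that $ru_r\le qv$ at a point where $u_r-v$ is largest in the gap.

**The Least Informative Density:** Near each of $\pm\infty$, first $\psi'$ and then $\psi$ has constant sign, so $v$ is monotone there. Hence $v^*(x)=\sup_{|y-x|\le1}v(y)$ is square integrable. The convolution of $v^*$ with $e^{\kappa-\kappa|x|}$ is a square integrable supersolution above $v$. Thus

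$$m(r)=\int u_r^2<\infty .$$

For $w=\sqrt{u_ru_s}$ we have

$$\frac{w''}{w}=\frac12\Big(\frac{u_r''}{u_r}+\frac{u_s''}{u_s}\Big)-\frac14\Big(\frac{u_r'}{u_r}-\frac{u_s'}{u_s}\Big)^2\le\frac{r+s}2 .$$

So $u_{(r+s)/2}^2\le u_ru_s$, and the nonincreasing function $m$ is convex.

The bound $|u_r'|\le\kappa u_r$ gives $m(r)\ge g(0)/\kappa$, so $m(0+)=\infty$. For fixed $x$ and $\eta>0$, the solution $(v(x)+\eta)\cosh\kappa(\cdot-x)$ lies above $v$ for large $\kappa$. By dominated convergence, $m(\infty)=1$.

Therefore $m$ has a convex, strictly decreasing inverse on $(1,\infty)$. The function

$$r(\varepsilon)=m^{-1}\big(1/(1-\varepsilon)\big)$$

is decreasing and locally bi-Lipschitz on $(0,1)$.

Let $r=r(\varepsilon)$ and $u=u_r$. A member of $\mathcal P_\varepsilon(G)$ with finite information has density $(1-\varepsilon)w^2$, where $w\ge v$, $\int w^2=\int u^2$ and $w'\in L^2$. Its information is $4(1-\varepsilon)\int w'^2$. The function $h=w-u$ is nonnegative on $C_r$ and vanishes at infinity. Integration by parts gives

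$$\int w'^2-\int u'^2=\int(h'^2+rh^2)+2\int_{C_r}(r-q)uh .$$

By (2), this is positive unless $h=0$. Hence $f_\varepsilon=(1-\varepsilon)u_{r(\varepsilon)}^2$, and $N(\varepsilon)$ counts the gaps of $C_{r(\varepsilon)}$.

**The Functional Λ:** Write $\sigma_j(\nu)=\sum_{J\in\mathcal D_j}\sqrt{\nu(J)}$. This is subadditive and monotone in $\nu$. If the mass in each interval of $\mathcal D_j$ is moved into at most $p$ intervals of $\mathcal D_j$, then $\sigma_j$ grows by a factor of at most $\sqrt p$.

Finiteness of $\Lambda$ is therefore preserved by finite unions and Lipschitz images. It is also preserved by closure. Indeed, a finitely supported measure on $\overline E$ arises from one on $E$ by moving atoms less than $2^{-n}$, and $p=3$ then serves for all $j\le n$.

Let $\Lambda_n$ be defined as $\Lambda$, but with the sum restricted to $j\ge n$. Then

$$\Lambda(E)<\infty\quad\text{implies}\quad\Lambda_n(E)\to0. \tag{3}$$

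Otherwise there are $c>0$, measures $\nu_1,\nu_2,\dots$, and disjoint finite sets of indices $j$, such that $\sum2^{-j/2}\sigma_j(\nu_i)>c$ over the $i$th set. The average of $\nu_1,\dots,\nu_n$ then gives $\Lambda(E)\ge c\sqrt n$ for every $n$.

**Accumulation of Gaps:** Choose $T$ so large that, on $[T,\infty)$, the function $\psi'$ is monotone and is either nonnegative throughout or negative throughout. Then no bounded gap, for any $r$, lies in $[T,\infty)$.

In the first case, $\log u_r-\log v$ would be convex on the gap and zero at its ends, so it could not be positive. In the second case $\psi$ decreases, and stays positive because $g$ is integrable. So $\psi'$ is nondecreasing and $q$ is decreasing, which is incompatible with (2). Enlarge $T$ so that the same holds on $(-\infty,-T]$.

If $N(\varepsilon)=\infty$, a sequence of distinct gaps of $C_{r(\varepsilon)}$ must therefore shrink to a point $x\in[-T,T]$. This point lies in $C_{r(\varepsilon)}$, and (2) shows that

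$$q(x)=r(\varepsilon),\quad\text{and } q\text{ is not piecewise monotone in any neighborhood of }x. \tag{4}$$

Define

$$Z=\{x\in[-T,T]:\ q(x)>0,\ x\in C_{q(x)}\}.$$

The set $q(Z)$ is closed in $(0,\infty)$. So it contains $r(\varepsilon)$ for every $\varepsilon\in\overline{\mathcal E(g)}\cap(0,1)$.

**The Lower Bound on Length:** Let $Y\subset Z$, with $q\ge r_0>0$ on $Y$. Suppose that

$$\max_{[x,x']}q-\min_{[x,x']}q\le M(x'-x)\quad\text{for all }x<x'\text{ in }Y. \tag{5}$$

We show that $\Lambda(q(Y))<\infty$.

Take $x_1<\dots<x_n$ in $Y$ and weights $p_i$ with sum $1$, and let $\nu$ put mass $p_i$ at $q(x_i)$. For a run of consecutive indices $R=\{l,\dots,l'\}$, put $L(R)=x_{l'}-x_l$, $p(R)=\sum_{i\in R}p_i$, and

$$s(R)=\min\{r\ge r_0: C_r\text{ meets }[x_l,x_{l'}]\}.$$

By (2), $s(\{i\})=q(x_i)$.

If $R$ is not a singleton, choose $z\in C_{s(R)}$ and $i$ with $l\le i<l'$ and $z\in[x_i,x_{i+1}]$. Split $R$ between $i$ and $i+1$. Starting from $\{1,\dots,n\}$, this produces a binary tree whose leaves are the singletons.

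For a child $R'$ of $R$, let $\eta(R')=s(R')-s(R)\ge0$. Put $\rho=x_{i+1}-x_i$, $c_1=\min_{[-T,T]}g$, $c_2=\max g$ and $\gamma=c_2/c_1$. The key estimate is

$$\eta(R')\le\frac{C\rho^2}{L(R')+\rho},\qquad C=6\gamma^2M. \tag{6}$$

By symmetry, assume that $R'=\{l,\dots,i\}$. Write $L=L(R')$ and $s=s(R)$. If $\eta(R')>0$, take any $t$ with $s<t<s(R')$. Since $q(z)\le s<t<q(x_i)$, condition (5) gives $t-s\le M\rho$, and $q\ge s-M\rho$ on $[x_i,z]$.

The Wronskian $W=u_s'u_t-u_su_t'$ vanishes at $z$, because $z\in C_s\subset C_t$. Almost everywhere,

$$W'=u_su_t\,(u_s''/u_s-u_t''/u_t).$$

The interval $[x_l,x_i]$ misses $C_t$, so $W'\le-c_1(t-s)$ there. On $[x_i,z]$ we have $u_s''/u_s\le s$, while $u_t''/u_t$ equals $t$ or $q$. So $W'\le c_2M\rho$ there. Consequently

$$W(y)\ge c_1(t-s)(x_i-y)_+-c_2M\rho^2,\qquad x_l\le y\le z .$$

Now $u_s/u_t\ge1$, with equality at $z$, and $(u_s/u_t)'=W/u_t^2$. Thus $\int_{x_l}^zW/u_t^2\le0$, which yields

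$$(t-s)L^2\le2\gamma^2M\rho^2(L+\rho).$$

Combining this with $(t-s)\rho^2\le M\rho^3$ and $(L+\rho)^2\le2L^2+2\rho^2$, we obtain $(t-s)(L+\rho)\le C\rho^2$. Letting $t\uparrow s(R')$ proves (6).

Let $\Sigma(R)$ be the sum of $\sqrt{\eta(Q)p(Q)}$ over the proper descendants $Q$ of $R$. We claim that

$$\Sigma(R)^2\le16\,C\,p(R)\,L(R). \tag{7}$$

This is trivial for a leaf. If it holds for a child $R'$, then (6) and the inequality $4\sqrt L+\rho/\sqrt{L+\rho}\le4\sqrt{L+\rho/2}$ give

$$\Sigma(R')+\sqrt{\eta(R')p(R')}\le4\sqrt{C\,p(R')\,(L(R')+\rho/2)}.$$

The two values of $L(R')+\rho/2$ add up to $L(R)$. The Cauchy–Schwarz inequality now gives (7) for $R$.

To pass from the tree to $\Lambda$, shift the grid $\mathcal D_j$ by a uniform random amount. Cut the edge above $Q$ when $s(Q)$ and the value of $s$ at its parent lie in different cells. This has probability $\min(1,2^j\eta(Q))$.

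On each remaining component, all values of $s$ lie in one shifted cell, and so in at most two intervals of $\mathcal D_j$. The singletons in that component have total weight at most the weight of its top vertex. Taking expectations,

$$\sigma_j(\nu)\le\sqrt2\Big(1+\sum_Q\min(1,2^j\eta(Q))\sqrt{p(Q)}\Big).$$

Since $\sum_j2^{-j/2}\min(1,2^j\eta)\le7\sqrt\eta$, inequality (7) at the root gives

$$\sum_j2^{-j/2}\sigma_j(\nu)\le5+40\sqrt{C(x_n-x_1)} .$$

As $x_n-x_1\le2T$, we conclude that $\Lambda(q(Y))<\infty$.

**Proof of (ii):** Let $Y=\{x\in Z:q(x)\in r(K)\}$. Since $r(\cdot)$ is bi-Lipschitz on $K$, it suffices to show that $\Lambda(q(Y))<\infty$. If $\psi'$ is locally Lipschitz, so is $q$, and (5) holds. This proves the last sentence of (ii), and the necessity in (i).

Under (M), divide $[-T,T]$ into finitely many closed intervals on which $\psi'$ is monotone. Let $S$ consist of those $\varepsilon$ for which $r(\varepsilon)$ is the value of $q$ at an endpoint of one of them. It suffices to verify (5) for the part of $Y$ in one such interval $[\alpha,\beta]$.

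After a reflection, we may assume that $\psi'$ is nonincreasing there. Since $\psi^2$ is locally Lipschitz,

$$q(y)\ge q(x)-M_0(y-x),\qquad\alpha\le x\le y\le\beta. \tag{8}$$

It remains to bound $q(y)-q(x)$ above by a constant times $y-x$, for $x\in Y$ and $\alpha\le x<y\le\beta$. Put $h=y-x$, and suppose that $\Delta=q(y)-q(x)>0$.

First let $z=x+2h\le\beta$. By (8), $q-q(x)\ge\Delta1_{[y,z]}-2M_0h$ on $[x,z]$. Applying (1) on $[x,z]$ with $r=q(x)$ gives

$$\Delta\le2M_0h\sqrt\gamma\ \frac{\cosh2\kappa h-1}{\cosh\kappa h-1}=4M_0\sqrt\gamma\,(1+\cosh\kappa h)\,h ,$$

and $\kappa h$ is bounded.

Now let $\beta-x<2h$. By the assumption on $K$, the set $r(K)$ misses some interval $(q(\beta)-\eta,q(\beta))$. So either $q(x)\ge q(\beta)$, or $q(x)\le q(\beta)-\eta$. In the latter case $\beta-x$ is bounded below, by continuity. In both cases $q(\beta)-q(x)\le M_1(\beta-x)$, with $M_1$ independent of $x$. By (8), $q(y)\le q(\beta)+M_0(\beta-x)$. Hence $\Delta\le2(M_0+M_1)h$, and (ii) follows.

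**From Profiles to Densities:** We turn to the constructions. Fix $0<a<b<1$, and let $0<\lambda<1$. A *profile* is a continuous function $P:[0,\ell]\to[0,b]$ with $\ell\le\lambda$ and $P(0)=P(\ell)=0$. A subinterval $V$ is called

- *steep* if the difference quotients of $P$ on $V$ are all at least $1/\lambda$, or all at most $-1/\lambda$;
- *gentle* if $P\ge a$ on $V$ and these quotients are all at least $-\lambda$;
- *$t$-safe* if $\int_{V'}(t-P)_+\ge\lambda^{-1}\int_{V'}(P-t)_+$ for every subinterval $V'$ of $V$ sharing an endpoint with $V$.

A level $t\in[a,b]$ is *marked* if, for each $n$, the interval $[0,\ell]$ can be divided into finitely many $t$-safe intervals, at least $n$ of which contain a point where $P>t$.

We claim that, if $\lambda$ is small enough in terms of $a$ and $b$, every profile yields a symmetric, strictly unimodal model density $g$ with the following properties.

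**(a)** On an interval $[x_0,x_0+\ell]$ with $x_0>0$, called the *zone*, $q(x)=\theta(P(x-x_0))$. Here $\theta$ is increasing and bi-Lipschitz, and $\theta(t)=r(1-t)$ for $t\in[a,b]$. On the central interval and in each tail, $\psi'$ is a positive constant.

**(b)** On the zone, $\psi'<0$ where $P\ge a$, and $\psi'$ is strictly monotone on each steep or gentle interval.

**(c)** $N(1-t)=\infty$ for each marked level $t$.

Moreover, $g\to\phi$ uniformly as $\lambda\to0$.

The function $r(\cdot)$ depends on $g$, so (a) requires a fixed point. Consider model densities with $g\le e^{-x^2/4}$, in the uniform metric. Positive constants are supersolutions, so $u_r$ depends continuously on $v$ in the uniform norm. Also, $u_r$ is dominated by the square integrable envelope of $e^{-x^2/8}$. Thus $m(r)$ depends continuously on $g$, and so does each value of $m^{-1}$.

By convexity, this continuity is uniform on $[1/b,1/a]$. The slopes of $m^{-1}$ there lie between the slopes of two fixed chords, one on either side. For $g$ near $\phi$, they therefore lie between two negative constants.

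Choose $x_0\in(0,\frac12]$ with $x_0^2<r_\phi(1-a)$, where the subscript indicates the density. Put $q_0=(x_0^2-2)/4$, the value of $q$ at $x_0$ for $\phi$. Define $\Theta_g(t)=r_g(1-t)$ on $[a,b]$, and extend it linearly to $[0,a]$ with $\Theta_g(0)=q_0$.

By the preceding remarks, there are a constant $A$ and a neighborhood $\mathcal G$ of $\phi$ on which $\Theta_g(a)\ge x_0^2$ and $\Theta_g$ belongs to

$$\mathcal K=\{\theta\in C[0,b]:\ \theta(0)=q_0,\ \text{all difference quotients lie in }[1/A,A]\}.$$

This set is compact and convex.

Given $\theta\in\mathcal K$, define an even $C^2$ function $v$ as follows. On $[0,x_0]$ it equals $\sqrt\phi$. On the zone it solves $v''=\theta(P(x-x_0))v$. Beyond the zone, $\log v$ is quadratic. The coefficient $\theta(P)$ is bounded by $A+1$ and equals $q_0$ at both ends. Hence, uniformly in $\theta$ and $P$,

$$v=v(x_0)+O(\lambda),\quad\psi=x_0+O(\lambda)\ \text{ on the zone},\qquad\psi'=1+O(\lambda)\ \text{ beyond it}.$$

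Normalize $v^2$ to a density $g_\theta$. It tends uniformly to $\phi$ as $\lambda\to0$. For small $\lambda$ it lies in $\mathcal G$, and its score is positive on $(0,\infty)$. The map $\theta\mapsto\Theta_{g_\theta}$ of $\mathcal K$ into itself is continuous. Schauder's theorem gives a fixed point, which proves (a). From now on $g=g_\theta$ for this fixed point, and $v=\sqrt g$.

For (b), use $\psi'=\psi^2/2-2\theta(P)$. Where $P\ge a$ we have $\theta(P)\ge x_0^2$, so $\psi'\le-x_0^2$ and $\psi\psi'\le-x_0^3/2$ for small $\lambda$. On a gentle interval, the difference quotients of $\psi'$ are thus at most $-x_0^3/2+2A\lambda<0$. On a steep interval, those of $2\theta(P)$ have constant sign and size at least $2/(A\lambda)$. They dominate the bounded term $\psi\psi'$.

For (c), let $r=\theta(t)$. Then $2\kappa\ge2x_0>\psi$ on the zone, so $\psi=2\kappa$ at a point $c$ beyond it. Let $\tilde v\ge v$ equal $v$ on $[-c,c]$, continued by tangent exponentials. Put $h=r\tilde v-\tilde v''$.

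Outside the zone and its mirror image, $h\ge0$, and $h\ge v/4$ on $[-x_0,x_0]$. The integral of $|h|$ over the mirror image is $O(\lambda)$, so it is less than $\int_{-x_0}^{x_0}h$. On the zone, $v$ lies between its minimum $v_0$ and $2v_0$. For $\lambda\le1/(2A^2)$ we therefore have there

$$h=(\theta(t)-\theta(P))\,v\ \ge\ \frac{v_0}{A}\Big((t-P)_+-\lambda^{-1}(P-t)_+\Big).$$

Let $x$ be a division point of a partition of the zone into $t$-safe intervals. These estimates show that $h$ has nonnegative integral over every interval with endpoint $x$. If $w$ is the solution tangent to $v$ at $x$, then for all $y$

$$w(y)-\tilde v(y)=\int_x^y\cosh(\kappa(y-s))\Big(\int_x^sh\Big)ds\ \ge\ 0. \tag{9}$$

So every division point lies in $C_r$. By (2), no point with $P>t$ does. This proves (c).

Since $|\psi(x)|<2\kappa$, the function $w^2$ is a squared hyperbolic cosine. Thus the set $C(2\kappa)$ of [R] also has infinitely many components. Furthermore, (9) is strict across any interval of the partition containing a point with $P>t$. On such an interval $u_r$ is neither $v$ nor a single solution. Hence no finite list of arcs and pieces of $(1-\varepsilon)g$ describes $f_\varepsilon$ at $\varepsilon=1-t$.

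**The Blocks:** We use the following immediate test. An interval $V$ is $t$-safe if $P\le t$ on $V$. It is also $t$-safe if it has an initial and a final segment, on each of which $P\le t$ and

$$\int_{\text{segment}}(t-P)\ \ge\ \lambda^{-1}\int_V(P-t)_+ . \tag{10}$$

For empty $E$, the normal density serves in (i) and (iv). Otherwise let $E^*=\{1-\varepsilon:\varepsilon\in E\}$, choose $a,b$ with $E^*\subset(a,b)$, and fix a small $\lambda$ as above.

For $j\ge1$, let $\mathcal T_j$ be the family of intervals of $\mathcal D_j$ that meet $E^*$. The *children* $J'$ of $J\in\mathcal T_j$ are its halves in $\mathcal T_{j+1}$. Let $\alpha_J$ be the left endpoint of $J$, and $\beta_J$ that of its dyadic parent.

Suppose that positive numbers $L_J,\rho_J,d_J$ satisfy

$$L_J=8\rho_J+\sum_{J'}L_{J'},\qquad d_J\rho_J\ge\frac{6|J|L_J}{\lambda},\qquad\max_{\mathcal T_j}d_J\to0,\qquad\sum_{\mathcal T_j}L_J\to0. \tag{11}$$

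The *block* $B_J$ is a closed interval of length $L_J$. It consists of a left margin of length $4\rho_J$, the blocks of the children of $J$, and a right margin of length $4\rho_J$. On the left margin, $P$ interpolates linearly the values

$$\beta_J,\quad\beta_J-d_J,\quad\beta_J+3|J|,\quad\beta_J-d_J,\quad\alpha_J$$

at equally spaced points. The right margin is the mirror image. The pieces match, since $\beta_{J'}=\alpha_J$.

Let $P_n$ be obtained by stopping at generation $n$, with the constant value $\beta_J$ on each block $B_J$, $J\in\mathcal T_n$. On such a block, all later approximations lie between $\beta_J-\sup_{j\ge n}\max_{\mathcal T_j}d$ and $\beta_J+3|J|$. So $P_n$ converges uniformly to a continuous $P$. At a point lying in blocks of every generation, the value of $P$ belongs to $E^*$. Near any other point, $P$ is piecewise linear.

For $t\ge\beta_J$, the integral of $(P-t)_+$ over $B_J$ is at most $3|J|L_J$. On the first and last linear segments of $B_J$, we have $P\le t$ and $\int(t-P)\ge d_J\rho_J/2$. By (10) and (11), $B_J$ is $t$-safe. For $t\ge\alpha_J$, the same argument shows that each margin is $t$-safe.

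Now let $t\in E^*\cap J$. The margins of $B_J$ and the blocks of its children are all $t$-safe, and each margin contains a point where $P>t$. Repeat the division inside the block of the child containing $t$. This divides $B_J$ into $t$-safe intervals, arbitrarily many of which contain a point where $P>t$.

To form a profile, take the blocks of one late generation $j_0$. Extend $B_J$ on each side by a linear ramp of length $L_J$ from $\beta_J$ down to $a$, and then by a linear ramp of length $6L_J/(a\lambda)$ down to $0$. Place the extended blocks end to end.

For large $j_0$, condition (11) ensures that the total length is at most $\lambda$, that all ramps are steep, and that $a\le P\le b$ on the blocks. For $t\ge a$, each outer ramp has $\int(t-P)\ge3L_J/\lambda$, so every extended block is $t$-safe by (10). For $t\in E^*\cap J$, the ramps of $B_J$ lie below $t$. Hence every $t\in E^*$ is marked, and $E\subset\mathcal E(g)$ by (c).

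Conversely, let $\varepsilon\in\mathcal E(g)$, and take $x$ as in (4). Then $|x|-x_0$ must lie in blocks of every generation. So $r(\varepsilon)=q(x)=\theta(t)=r(1-t)$ for some $t\in E^*$. Thus (11) yields a density with $\mathcal E(g)=E$.

**Proof of (i) and (iv):** Suppose that $\Lambda(E)<\infty$, so that $\Lambda(E^*)<\infty$. Let $\Phi_J$ be the supremum of $\sum\sqrt{|Q|\,\nu(Q)}$, summed over dyadic $Q\subseteq J$, as $\nu$ ranges over the finitely supported probability measures on $E^*\cap J$. Optimizing the division of mass among subintervals by the Cauchy–Schwarz inequality gives

$$\Phi_J=\sqrt{|J|}+\Big(\sum_{J'}\Phi_{J'}^2\Big)^{1/2},\qquad\sum_{\mathcal T_j}\Phi_J^2=\Lambda_j(E^*)^2 .$$

A recursion of this kind also underlies Paszkiewicz's criterion. Put $D=768/\lambda^2$ and $L_J=D\Phi_J^2$. Define $\rho_J$ by the equality in (11), and put $d_J=\lambda\rho_J/2$. Then

$$8\rho_J=D\sqrt{|J|}\,\big(2\Phi_J-\sqrt{|J|}\big)\ge D\sqrt{|J|}\,\Phi_J\ge D|J| .$$

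Hence $d_J\rho_J\ge\lambda D|J|L_J/128=6|J|L_J/\lambda$. The two limits in (11) follow from (3) and $d_J\le L_J$.

The slopes on a margin have size at most

$$(d_J+3|J|)/\rho_J\le\lambda/2+24/D\le\lambda .$$

So the profile is Lipschitz, and consists of finitely many gentle blocks and steep ramps. By (a) and (b), $\psi'$ is Lipschitz and satisfies (M). This completes (i).

For arbitrary compact $E$ and $J\in\mathcal T_j$, take instead

$$L_J=2^{-j}/j,\qquad d_J=48(j+1)2^{-j}/\lambda .$$

Then $8\rho_J\ge2^{-j}/(j(j+1))$, and (11) holds. The slopes of $P_n$ are $O(n^3)$, and $|P-P_n|=O(n2^{-n})$. Choosing $2^{-n}$ comparable to $h$ shows that $P$, and hence $\psi'$, has modulus of continuity $O(h\log^3(1/h))$. By (b), $\psi$ decreases on each block of generation $j_0$, and $\psi'$ changes sign at most once on each ramp. So $\psi$ is piecewise monotone, which proves (iv).

**Proof of (iii):** Let $t_n=1-\varepsilon_n$ increase to $t_\infty<1$. Choose $0<a<t_1$ and $t_\infty<b<1$, and fix a small $\lambda$. Put $t_0=a$ and $\beta_0=0$.

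For each $n$, let $B_n$ be a block constructed as in (i) for the single level $t_n$. Write $L_n$ for its length and $\beta_n<t_n$ for its end value. Choosing the generations successively large enough, we can arrange that $t_{n-1}<P<t_{n+1}$ on $B_n$, and that

$$L_1\le\lambda/8,\qquad L_n\le\lambda(\beta_n-\beta_{n-1}),\qquad L_{n+1}\le\lambda(t_n-\beta_n)L_n/8 .$$

For $n=1,2,\dots$, lay down from left to right three pieces of length $L_n$: a linear rise from $\beta_{n-1}$ to $\beta_n$, the block $B_n$, and a flat piece at height $\beta_n$. They accumulate at a summit, where $P=t_\infty$. To the right of the summit, place linear falls from $\beta_n$ to $\beta_{n-1}$, of length $L_n$, in reverse order.

The total length is $4\sum L_n\le8L_1\le\lambda$. The first rise is steep, the rest of the ascent is gentle, and the descent is steep. By (b), the resulting density satisfies (M).

Fix $n$, and consider the interval from the start of the $n$th flat piece to the end of the $n$th fall. On each of these two pieces,

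$$\int(t_n-P)\ge(t_n-\beta_n)L_n\ge8L_{n+1}/\lambda .$$

The length between them is at most $8L_{n+1}$, so the interval is $t_n$-safe by (10). To its right, and to the left of $B_n$, we have $P\le t_n$. Dividing $B_n$ as before shows that $t_n$ is marked. By (c), $N(\varepsilon_n)=\infty$. The Theorem is proved.

**The Corollaries:** Let $n_j$ be the number of intervals of $\mathcal D_j$ that meet a nonempty bounded set $E$. The $2^{-j}$-neighborhood of $E$ has measure comparable to $2^{-j}n_j$.

Let $\nu$ be uniform on one point of $E$ from each of these intervals. For $i\le j$, each interval of $\mathcal D_i$ has mass at most $2^{j-i}/n_j$. So $2^{-i/2}\sigma_i(\nu)\ge\sqrt{2^{-j}n_j}$. On the other hand, $\sigma_i\le\sqrt{n_i}$ for every probability measure on $E$. Therefore

$$\tfrac j2\sqrt{2^{-j}n_j}\le\Lambda_{\lceil j/2\rceil}(E),\qquad\Lambda(E)\le\sum_i\sqrt{2^{-i}n_i}.$$

With (3), (i) and (ii), these give the two quantitative statements of Corollary 1. Since $(0,1)\setminus S$ is a countable union of admissible sets $K$, the closure of $\mathcal E(g)$ is null, which gives the first statement.

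The closure $K$ of an increasing sequence accumulates nowhere from the right. By (i) and (ii), the sequence in Corollary 2 is therefore contained in some $\mathcal E(g)$ under (M) exactly when $\Lambda(K)<\infty$. Apart from two points, $K$ is a translate of the set of partial sums of $\sum(\varepsilon_{n+1}-\varepsilon_n)$. Corollary 2 now follows from the results quoted before it.

For Corollary 3, take $g$ from the construction for (i), and use the density $g(\log|x|)/(2|x|)$. The map $X\mapsto\log|X|$ preserves contamination and turns information for scale into information for location. So the exceptional set is $E$.

For $x=e^y$ we have $\chi(x)=\psi(y)$ and $\chi'(x)=e^{-y}\psi'(y)$. Almost everywhere, the derivative of this locally Lipschitz function has the sign of

$$\psi''-\psi'=(\psi-1)\psi'-2q' .$$

On the blocks and their mirror images, $\psi\le\frac34$ and $\psi'\le-x_0^2$, so this is at least $x_0^2/4-2A\lambda>0$. On each ramp it has the constant sign of $-q'$. Elsewhere it equals $-\psi'<0$. Thus $\chi'$ is piecewise monotone on $(0,\infty)$, and by symmetry on $(-\infty,0)$. ∎

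## References

[R] Technical report on least informative distributions in $\varepsilon$-contamination neighborhoods for location and scale. (The copy consulted lacks its title page.)

Bates, S. M. and Norton, A. (1996). On sets of critical values in the real line. *Duke Math. J.* 83, 399–413.

Bednorz, W. (2013). The complete characterization of a.s. convergence of orthogonal series. *Ann. Probab.* 41, 1055–1071.

Collins, J. R. and Wiens, D. P. (1985). Minimax variance M-estimators in $\varepsilon$-contamination models. *Ann. Statist.* 13, 1078–1096.

Dayanik, S. and Karatzas, I. (2003). On the optimal stopping problem for one-dimensional diffusions. *Stochastic Process. Appl.* 107, 173–212.

Figalli, A., Ros-Oton, X. and Serra, J. (2020). Generic regularity of free boundaries for the obstacle problem. *Publ. Math. IHÉS* 132, 181–292.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

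Huber, P. J. (1981). *Robust Statistics.* Wiley, New York.

Paszkiewicz, A. (2010). A complete characterization of coefficients of a.e. convergent orthogonal series and majorizing measures. *Invent. Math.* 180, 55–110.

Schaeffer, D. G. (1977). Some examples of singularities in a free boundary. *Ann. Scuola Norm. Sup. Pisa* (4) 4, 133–144.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes.* Springer, Heidelberg.

Tandori, K. (1957). Über die orthogonalen Funktionen I. *Acta Sci. Math. (Szeged)* 18, 57–130.
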